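# Optimal Density Deconvolution with Unknown Smoothness: Exact Bounds for the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ with $\int_\omega^\infty|\Psi_f|^2\le a\omega^{1-2\beta}$, where $\Psi$ denotes the Fourier transform, is estimated under mean integrated squared error from $n$ observations with additive errors of known density $g$. We assess an estimator by the factor by which $n$ exceeds the smallest sample size that allows the same maximal risk. For smooth and supersmooth errors such that $\Psi_g$ has no zeros and obeys a bound on its logarithmic derivative, we determine this smallest sample size up to a factor $1+o(1)$.

Our main results give the cost of not knowing $\beta$ and $a$ when, in addition, $|\Psi_g(t)|\sim dt^{-\eta}\exp(-\delta t^\xi)$. For smooth errors and for $\xi<1$, one estimator has factor $1+o(1)$ on every class. For $\xi>1$, which includes normal errors, consider estimators that lose at most a power of $\ln n$ at some smoothness $\beta^*$. Their best factor at $\beta<\beta^*$ is asymptotically $2e\xi^{-1}(\beta^*-\beta)\ln\ln n$, and one estimator attains it for all such $\beta$. For $\xi=1$ we obtain the order $\ln\ln n$ but not the constant.

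**Keywords:** adaptation, deconvolution, minimax risk, relative efficiency, supersmooth errors.

**AMS Subject Classification:** Primary 62G07; Secondary 62G20.

## 1 Introduction

Optimal rates for density deconvolution go back to [5], [12] and [13]. Adaptive procedures are given in [8] and [20], characteristic functions with zeros are treated in [1], and [21] surveys the field. Our starting point is the paper of Hesse and Meister [17].

We observe
$$Y_j=X_j+\epsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where all $X_j,\epsilon_j$ are independent, $X_j$ has the unknown density $f$, and $\epsilon_j$ has the known density $g$. Write $\Psi_u(t)=\int e^{ity}u(y)dy$ and fix $\omega_0>0$. For $\beta>\frac12$ and $a>0$ let $\rho(\omega)=a\omega^{1-2\beta}$ and
$$\mathcal F^{\beta,a}=\Big\{\text{densities } f\in L_2(\mathbb R)\ \Big|\ \int_\omega^\infty|\Psi_f|^2\le\rho(\omega)\ \ \forall\,\omega\ge\omega_0\Big\}.$$
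With $\|\cdot\|$ the $L_2$-norm, put $M_n(\hat T)=\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat T-f\|^2$ and $R_n=\inf_{\hat T}M_n(\hat T)$. We use two conditions on the errors.

**(A)** $\Psi_g$ has no zeros and is continuously differentiable for large $t$. As $t\to\infty$, either $|\Psi_g(t)|=t^{-\eta+o(1)}$ with $\eta>0$ (*smooth* errors; we set $\delta=\xi=0$), or $\ln|\Psi_g(t)|=-\delta t^\xi+O(\ln t)$ with $\delta,\xi>0$ (*supersmooth* errors). Moreover, $|\Psi_g'(t)/\Psi_g(t)|\le t^{\xi+o(1)}$.

**(B)** Condition (A) holds and $|\Psi_g(t)|\sim dt^{-\eta}\exp(-\delta t^\xi)$ for some $d>0$ and real $\eta$.

The double exponential, gamma, logistic and symmetric stable densities satisfy (B). Condition (A) covers the errors of [17, Theorem 2], and it also admits densities outside $L_2(\mathbb R)$. For supersmooth errors, its derivative bound takes the place of the tail condition in [17, Theorem 5].

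In [17], $R_n$ is shown to have the order $n^{-(2\beta-1)/(2\beta+2\eta)}$ for smooth errors and $(\ln n)^{(1-2\beta)/\xi}$ for supersmooth errors. The second rate is attained without knowledge of $\beta$ and $a$. However, a logarithmic rate, even with its exact constant, is unchanged when all but $n/\ln n$ observations are discarded. We therefore compare sample sizes.

Under (A) we find a decreasing function $J$ with $R_n=J((1+o(1))n)$. The *excess factor* $\lambda_n=\lambda_n(\hat T;\beta,a)$ of an estimator is defined by
$$M_n(\hat T)=J(n/\lambda_n).\tag{1.2}$$
Under (B) we then determine what unknown smoothness costs.

- For $\xi<1$, including smooth errors, one estimator has $\lambda_n\to1$ for all $\beta$ and $a$ (Theorem 3).
- For $\xi>1$ and given $\beta^*$, one estimator has
$$\lambda_n\sim\frac{2e}{\xi}(\beta^*-\beta)\ln\ln n\qquad\text{for all }\beta<\beta^*,\ a>0,$$
and $\lambda_n=o(\ln\ln n)$ at $\beta^*$. An estimator whose factor on some $\mathcal F^{\beta^*,a^*}$ is at most a power of $\ln n$ cannot do better at any $\beta<\beta^*$ (Theorems 4 and 5).
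- For $\xi=1$ the same holds up to a constant factor, which we do not determine.

The closest earlier results are the following. For supersmooth errors, the leading constant of the risk is found in [10] for periodic Sobolev classes and in [4] for infinitely differentiable densities. At that precision adaptation is free in [10] and in a range of cases in [4]. In Gaussian white noise, [16] obtains second order minimax estimators for severely ill-posed problems. Also in that model, [25] and [6] show that adaptation costs a logarithmic factor in the risk when both signal and operator decay exponentially. The Gaussian sequence analogue of $\mathcal F^{\beta,a}$ is treated in [11], which gives first order asymptotics and, under a monotonicity condition, the filter used in Section 2.

Our proofs borrow several ideas. Theorem 2 uses the Gaussian prior of [22], a flat base density as in [15], and the van Trees inequality [14]. The estimator in Theorem 3 is a penalized blockwise Stein rule as in [7] and [23]. Theorem 4 uses the shrinkage property of soft thresholding [9]. The change of measure in Theorem 5 is that of [19] and [3]. The additional difficulty here is precision. For supersmooth errors, doubling $n$ changes the risk by a fraction of order $1/\ln n$, so every approximation must be finer than that.

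## 2 Damped iterative deconvolution

We specify real functions by their Fourier transforms on $[0,\infty)$, so that $\|u\|^2=\pi^{-1}\int_0^\infty|\Psi_u|^2$. Constants $C$ do not depend on $n$ or $f$. Assume that $\Psi_g$ has no zeros and put
$$s=-\rho',\qquad v=|\Psi_g|^{-2},\qquad V(\omega)=\int_0^\omega v,\qquad \hat\Psi_n(t)=\frac1n\sum_{j=1}^ne^{itY_j}.$$

The estimator with *filter* $K$ is given by $\Psi_{\hat T}=K\hat\Psi_n/\Psi_g$. If $(1-K)^2\le\Gamma$ with $\Gamma$ nondecreasing, then
$$\pi M_n(\hat T)\le\int_0^{\omega_0}\Gamma+\int_{\omega_0}^\infty\Gamma s+\frac1n\int_0^\infty K^2v.\tag{2.1}$$
This holds because $\operatorname{var}\hat\Psi_n\le1/n$, $|\Psi_f|\le1$, and $\Gamma1_{[\omega_0,\infty)}$ is a mixture of indicators of half-lines.

The iteration of [17] converges to the cut-off estimator $\hat f_\omega$ with filter $1_{[0,\omega]}$. For the best $\omega\ge\omega_0$, (2.1) bounds its risk by $Q(n)$, where
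$$\pi Q(x)=\min_{\omega\ge\omega_0}\{\rho(\omega)+V(\omega)/x\}.$$
Let $\omega(x)$ be a minimizer. Since $Q(x)\to0$, we have $\omega(x)\to\infty$ as $x\to\infty$.

Define $W$ on $[-\rho(\omega_0),0)$ by $W(-\rho(t))=V(t)$, and let $W^*$ be its greatest convex minorant. For $t\ge\omega_0$, let $r(t)$ be the right derivative of $W^*$ at $-\rho(t)$, and put $S=v/r$. Here $r>0$, because $W'=v/s\ge1/s(\omega_0)$. On $[0,\omega_0)$ set $r=0$. Thus $r$ is nondecreasing.

**Proposition 1**

*a. $\int_{\omega_0}^\infty F(r)S=\int_{\omega_0}^\infty F(r)s$ for every measurable $F\ge0$.*

*b. $\int_t^\infty S\le\rho(t)$ for $t\ge\omega_0$, with equality at $t=\omega(x)$.*

*c. $\inf_{u\ge t}(v/s)(u)\le r(t)\le\sup_{\omega_0\le u\le t}(v/s)(u)$ for $t>\omega_0$.*

*d. $\pi Q(x)=\int_0^\infty v/\max(x,r)$, and $r(\omega(x))=x$ for large $x$.*

**Proof.** Call $t$ a contact point if $W=W^*$ at $-\rho(t)$. The point $\omega_0$ is one. So is $\omega(x)$, because $-\rho(\omega(x))$ minimizes $W(z)-xz$. At contact points $t>\omega_0$ we have $r=v/s$, that is, $S=s$.

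The remaining $t$ form bounded intervals $(t_1,t_2)$ on which $W^*$ is affine. There $r$ is constant and $\int_t^{t_2}v\le r\int_t^{t_2}s$, with equality for $t=t_1$. Also $(v/s)(t_2)\le r\le(v/s)(t_1)$. This gives a, b and c.

Finally, $r\le x$ to the left of $\omega(x)$ and $r\ge x$ to its right. If $\omega(x)>\omega_0$, then $v/s=x$ at $\omega(x)$. Together with b, this gives d. ■

Now define
$$J(x)=\frac1\pi\int_0^\infty\frac{v}{x+r},\qquad D(x)=\int_0^\infty\frac{xv}{(x+r)^2}.$$
The function $J$ decreases continuously from $\infty$ to $0$, so (1.2) is meaningful. For $\lambda>0$,
$$\pi|J(\lambda x)-J(x)|\ge\frac{|\lambda-1|}{\max(\lambda,1)}D(x),\qquad D(\lambda x)\ge\min(\lambda,\lambda^{-1})D(x).\tag{2.2}$$
Hence an error $o(D(x))$ in a risk $J(x)$ amounts to a factor $1+o(1)$ in the sample size.

Let $\hat f$ be the estimator with filter $K=n/(n+r)$. It arises when the corrections of [17] are damped. Starting from $\hat f^{(0)}=0$, put
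$$\Psi_{\hat f^{(k+1)}}=\frac{nv}{nv+r}\Big\{\Psi_{\hat f^{(k)}}+\overline{\Psi_g}\big(\hat\Psi_n-\Psi_g\Psi_{\hat f^{(k)}}\big)\Big\}.$$
Then $\hat f^{(k)}$ has the filter $K(1-\theta^k)$ with $\theta=n(v-1)/(nv+r)\in[0,1)$. Since $\int K^2v<\infty$, the iterates converge to $\hat f$ in $L_2(\mathbb R)$.

## 3 Minimax result

This section provides the benchmark for known $\beta$ and $a$. We begin with the upper bound.

**Theorem 1** *If $\Psi_g$ has no zeros, then $M_n(\hat f)\le J(n)$ for all $n$.*

**Proof.** Use (2.1) with $\Gamma=r^2/(n+r)^2$. By Proposition 1a, the bias term equals $\int rv/(n+r)^2$. The variance term is $\int nv/(n+r)^2$, and the sum is $\pi J(n)$. ■

**Theorem 2** *Under (A), for every $\lambda>1$ we have $R_n\ge J(\lambda n)$ for all large $n$.*

We need three lemmas. Let $q_0$ be the density with $\Psi_{q_0}(t)=e^{-|t|}(1-|t|/\omega_0)_+$. It is the convolution of a Cauchy and a Fejér density, so $q_0(y)\asymp(1+y^2)^{-1}$. A *majorant* of $u$ is an integrable $p\ge|u|$ whose transform vanishes outside $[-\omega_0,\omega_0]$. Its *mass* is $\int p$.

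**Lemma 1** *Let $u$ be real. Suppose that $\Psi_u$ is Lipschitz and vanishes on $[0,\infty)$ outside $[t_0,t_0+b]$, where $t_0>0$. Then $u$ has a majorant of mass at most $C(1+b)(\|\Psi_u\|\,\|\Psi_u'\|)^{1/2}$.*

**Proof.** Write $u=2\operatorname{Re}u_+$, where $u_+$ has the transform $\Psi_u1_{(0,\infty)}$. Fix a Schwartz function $\varphi$ with $\Psi_\varphi=1$ on $[0,1]$, and put $\varphi_1(y)=e^{-it_0y}(1+b)\varphi((1+b)y)$. Then $u_+=u_+*\varphi_1$ and $|\varphi_1|\le C(1+b)q_0$. Hence $2C(1+b)|u_+|*q_0$ is a majorant. Now apply Carlson's inequality $\|u_+\|_{L_1}^2\le C\|u_+\|\,\|yu_+\|$ and Plancherel's identity. ■

The next lemma places the whole admissible energy beyond $\omega$ in one perturbation.

**Lemma 2** *Let $g$ be supersmooth and satisfy (A). Fix $A\ge\xi$ and let $b=\omega^{-A}$. For large $\omega$ there is a real function $\Delta_\omega$ whose transform vanishes on $[0,\omega-b]$ and which satisfies*
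$$\int_0^\infty|\Psi_{\Delta_\omega}|^2=\rho(\omega),\qquad\int_t^\infty|\Psi_{\Delta_\omega}|^2\le\rho(t)\quad\forall t>0,$$
$$\int(1+y^2)(g*\Delta_\omega)^2dy\le\omega^Ce^{-2\delta\omega^\xi}.$$
*It has a majorant whose mass tends to $0$ as $\omega\to\infty$.*

**Proof.** Put $b_j=2^jb$ and $u_j=\omega+(2^j-2)b$. Let $j_*=O(\ln\omega)$ be the first index with $b_j\ge1$. Set $e_j=\rho(u_{j+1})-\rho(u_{j+2})$ for $0\le j<j_*$, and $e_{j_*}=\rho(u_{j_*+1})$. Take a smooth real $\chi_0$ supported in $[0,1]$ with $\int\chi_0^2=1$, and define
$$\Psi_{\Delta_\omega}(t)=\sum_{j=0}^{j_*}\sqrt{e_j/b_j}\;\chi_0\big((t-u_j)/b_j\big).$$
The total energy is $\rho(u_1)=\rho(\omega)$. For $t\in[u_j,u_{j+1}]$, the energy beyond $t$ is at most $\rho(u_{j+1})\le\rho(t)$.

The transform is supported in $[\omega-b,\omega+4]$. There it and its derivative are bounded by $\omega^C$, while $|\Psi_g|+|\Psi_g'|\le\omega^Ce^{-\delta\omega^\xi}$. Plancherel's identity gives the weighted bound.

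Finally, $e_j\le2s(\omega)b_j$ for $j<j_*$. Lemma 1, applied termwise, gives a mass $O(j_*\sqrt{s(\omega)}+\sqrt{\rho(\omega)})$. ■

**Lemma 3** *Let $f_z=f_0+\sum_j\sigma_jz_j\phi_j$ be a finite sum with $\sigma_j>0$, where the $\phi_j$ are orthonormal, integrable and have integral $0$. Let $Z$ have independent coordinates, standard normal for $j\in\mathcal A$ and uniform on $\{\pm1\}$ for $j\in\mathcal B$. Let $G\subset\mathbb R^{\mathcal A}\times\{\pm1\}^{\mathcal B}$ be compact, with $P(Z\notin G)\le\kappa<\frac12$.*

*Suppose that $f_z\in\mathcal F^{\beta,a}$ and $g*f_z\ge\underline h>0$ for all $z$ in this product space within Euclidean distance $1$ of $G$. Then, with $I_j=n\sigma_j^2\int(g*\phi_j)^2/\underline h$,*
$$R_n\ge\sum_{j\in\mathcal A}\frac{\sigma_j^2}{I_j+(1+2\sqrt\kappa)^2/(1-\kappa)}+(1-2\kappa)\sum_{j\in\mathcal B}\sigma_j^2(1-I_j).$$

**Proof.** Put $\vartheta(z)=(1-\operatorname{dist}(z,G))_+$. Take the prior with density $\vartheta^2/E\vartheta^2(Z)$ with respect to the law of $Z$. By Bessel's inequality, $\|\hat T-f_z\|^2\ge\sum\sigma_j^2(\hat z_j-z_j)^2$, where $\hat z_j=\langle\hat T-f_0,\phi_j\rangle/\sigma_j$. We may assume that $\hat z_j$ is bounded.

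Let $j\in\mathcal A$, and let $P$ be the joint density of $z$ and the sample. It is Lipschitz and compactly supported in $z_j$, so integration by parts gives $\int(\hat z_j-z_j)\partial_jP=1$. Since $\int g*\phi_j=0$ and $|\partial_j\vartheta|\le1_{G^c}$ almost everywhere,
$$\int\frac{(\partial_jP)^2}{P}\le I_j+\frac{E(2\partial_j\vartheta-Z_j\vartheta)^2}{E\vartheta^2}\le I_j+\frac{(1+2\sqrt\kappa)^2}{1-\kappa}.$$
The Cauchy–Schwarz inequality gives the first sum.

Let $j\in\mathcal B$, and let $P_\pm$ be the sample densities at two points of $G$ that differ only in $z_j$. The average of the two risks of $\hat z_j$ is at least
$$\int\frac{2P_+P_-}{P_++P_-}\ge1-\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\ge1-I_j,$$
by subadditivity of the squared Hellinger distance. Such pairs have prior probability at least $1-2\kappa$. ■

**Proof of Theorem 2.** Put $c=(2\beta-1)/6$ and fix a small $\varepsilon>0$, on which constants may depend. We call a quantity *negligible* if it is $O(\omega^{-A})$ for every $A$.

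*Step 1: the frequency window.* Let $\omega_-=\omega(x_-)$ and $\omega=\omega(x_+)$, with $x_\pm$ chosen below. We claim that
$$\rho(\omega_-)-\rho(\omega)\le\omega^{1-2\beta-\xi+c},\qquad D(n)\ge\omega^{-C},\qquad V(\omega_-)/n=o(D(n)).\tag{3.1}$$

For supersmooth errors take $\ln x_\pm=\ln n\pm(\ln\ln n)^2$. Proposition 1c gives $\ln r(t)=2\delta t^\xi+O(\ln t)$. So $2\delta\omega^\xi$ and $2\delta\omega_-^\xi$ equal $\ln x_\pm+O(\ln\ln n)$, which yields the first claim. For the second, restrict the integral $D(n)$ to $|2\delta t^\xi-\ln n|\le1$. The third follows from $V(\omega_-)\le\pi x_-Q(x_-)\le Cx_-$. In this case $ne^{-2\delta\omega^\xi}$ is negligible.

For smooth errors take $x_\pm=n^{1\pm c'}$, and put $\gamma=(2\beta-1)/(2\beta+2\eta)$. Now $r(t)=t^{2\beta+2\eta+o(1)}$, so the first claim holds for small $c'>0$. Restricting $D(n)$ to $n\le t^{2\beta+2\eta}\le2n$ gives $D(n)\ge n^{-\gamma+o(1)}$. On the other hand,
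$$V(\omega_-)/n=n^{-\gamma-c'(1-\gamma)+o(1)},\qquad\rho(\omega)=n^{-\gamma(1+c')+o(1)}.$$
This proves (3.1). In this case we also have $\rho(\omega)=o(D(n))$.

*Step 2: the perturbations.* Put
$$b=\omega^{-\xi-c},\qquad N=\lceil\omega^c\rceil,\qquad L=\frac{2\pi N}{(1-\varepsilon)b},\qquad y_l=\frac{lL}N,\qquad t_k=\omega-kb.$$
Let $k_n$ be the first $k$ with $t_k\le\omega_-$. For $1\le k\le k_n$ set
$$e_k=\int_{t_k}^{t_{k-1}}S\,1_{[\omega_-,\omega]},\qquad u_k=\frac{ne_k}{b}\min_{[t_{k+1},t_{k-1}]}|\Psi_g|^2.$$
By (A), $|\Psi_g|$ varies on $[t_{k+1},t_{k-1}]$ by a factor $1+o(1)$, uniformly in $k$. By Proposition 1b, $\sum e_k=\rho(\omega_-)-\rho(\omega)$.

Let $\chi$ be a Meyer window: a smooth real function supported in $[0,1]$, with $\int\chi^2=1$ and with $\sum_{l\in\mathbb Z}\chi^2(t+l(1-\varepsilon))$ constant. For $1\le l\le N$ and $\nu\in\{0,1\}$ define
$$\Psi_{\phi_{kl\nu}}(t)=i^\nu\sqrt{\pi/b}\;\chi\big((t-t_{k+1})/b\big)e^{ity_l}.$$
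These functions are orthonormal. The $2N$ coordinates of band $k$ are chosen as follows.

- If $u_k\ge\sqrt\varepsilon$, they are normal, with $\sigma_k^2=e_k/(2\pi N(1+\varepsilon)^2)$.
- Otherwise they are signs, with $\sigma_k^2=e_k/(2\pi N)$.

For supersmooth errors we add one more sign coordinate, with $\sigma\phi=\Delta_\omega$ from Lemma 2 for the present $b$. Its spectrum lies above $t_1$, so it is orthogonal to the others. Let $p$ be its majorant, of mass $\mu\to0$. For smooth errors let $p=0$ and $\mu=0$.

Fix a density $q$ with compactly supported transform such that $q\ge1-\varepsilon$ on a neighbourhood of $[0,1]$ and $q(y)\ge C^{-1}(1+y^2)^{-1}$ everywhere. A uniform density on a slightly larger interval, convolved with a narrow rescaling of $q_0$, will do. Put $q_L=L^{-1}q(\cdot/L)$ and $f_0=(1-\mu)q_L+p$. For large $n$, $\Psi_{f_0}$ vanishes beyond $\omega_0$.

*Step 3: membership in the class.* Let $\Sigma^2=\sum_{k=1}^{k_n}\sigma_k^2$. Let $G$ be the set of $z$ satisfying

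- $\big(\sum_{l,\nu}z_{kl\nu}^2\big)^{1/2}\le(1+\varepsilon)\sqrt{2N}-1$ in each normal band;
- $\sup_y\big|\sum_k\sigma_kz_{kl\nu}e^{iky}\big|\le\omega^c\Sigma$ for all $l,\nu$.

By Bernstein's inequality for trigonometric polynomials, each supremum is at most twice the maximum over $7k_n$ equidistant points. Sub-Gaussian tail bounds and a union bound over polynomially many events show that $\kappa=P(Z\notin G)$ is negligible.

Let $\operatorname{dist}(z,G)\le1$. Then the suprema are at most $(\omega^c+1)\Sigma$. We have
$$\phi_{kl\nu}(y)=\sqrt{b/\pi}\,\operatorname{Re}\big[i^\nu e^{-it_{k+1}(y-y_l)}\Psi_\chi(-b(y-y_l))\big],$$
and $\Psi_\chi$ decreases rapidly. Summing first over $k$ gives
$$\Big|\sum_{k,l,\nu}\sigma_kz_{kl\nu}\phi_{kl\nu}(y)\Big|\le\frac{C\sqrt b\,\omega^c\Sigma}{1+(y/L)^2}\le C\omega^c\Big(L\sum_ke_k\Big)^{1/2}q_L(y).$$
By (3.1), the factor in front of $q_L$ is $O(\omega^{-c/2})$. Hence $f_z\ge(1-2\varepsilon)q_L$ for large $n$, and $f_z$ is a density.

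The energy of $f_z$ in $[t_{k+1},t_k]$ is at most $e_k$. For $t$ in this interval, Proposition 1b gives
$$\int_t^\infty|\Psi_{f_z}|^2\le\rho(\omega)+\sum_{j\le k}e_j\le\int_{t_k}^\infty S\le\rho(t).$$
The bound for $k=k_n$ also covers $\omega_0\le t<t_{k_n+1}$. Above $t_1$ only $\Delta_\omega$ can contribute, and Lemma 2 applies. Thus $f_z\in\mathcal F^{\beta,a}$.

*Step 4: the information.* Take $\underline h=(1-2\varepsilon)g*q_L$. Since $L\to\infty$, we have $L(g*q_L)(y)\ge1-2\varepsilon$ for $y/L$ in a fixed neighbourhood of $[0,1]$. Everywhere, $L(g*q_L)(y)\ge C^{-1}(1+y^2/L^2)^{-1}$. Therefore, for every $l$,
$$\frac1{(g*q_L)(y)}\le L\Big\{\frac1{1-2\varepsilon}+C\frac{(y-y_l)^2}{L^2}\Big\}.$$

Let $\psi_k=\max_{[t_{k+1},t_k]}|\Psi_g|$. Plancherel's identity and (A) give
$$\|g*\phi_{kl\nu}\|\le\psi_k,\qquad\|(y-y_l)\,g*\phi_{kl\nu}\|\le C\psi_k/b=o(L\psi_k).$$
So $I_{kl\nu}\le(1+6\varepsilon)u_k$ for small $\varepsilon$ and large $n$. For the coordinate $\Delta_\omega$, the quantity $I_j$ is negligible by Lemma 2 and Step 1.

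*Step 5: conclusion.* Put $\lambda'=1+5\sqrt\varepsilon$. For small $\varepsilon$,
$$(1+\varepsilon)^2\{1+\varepsilon+(1+6\varepsilon)u\}\le1+\lambda'u\qquad\text{if }u\ge\sqrt\varepsilon,$$
$$1-(1+6\varepsilon)u\ge(1+\lambda'u)^{-1}\qquad\text{if }0\le u<\sqrt\varepsilon.$$
Lemma 3 and Step 1 now give, for both types of error,
$$\pi R_n\ge\sum_k\frac{e_k}{1+\lambda'u_k}+\rho(\omega)-o(D(n)).$$

By Jensen's inequality on each $[t_k,t_{k-1}]$, the sum is at least
$$\int_{\omega_-}^\omega\frac S{1+\lambda'nS/v}=\int_{\omega_-}^\omega\frac v{\lambda'n+r}.$$
The same integral over $[\omega,\infty)$ is at most $\rho(\omega)$, and over $[0,\omega_-]$ it is at most $V(\omega_-)/n$. Hence $R_n\ge J(\lambda'n)-o(D(n))$. Choose $\varepsilon$ with $\lambda'<\lambda$ and apply (2.2). ■

## 4 Error densities with regular decay

From now on we assume (B). Put
$$r_0(t)=\frac{t^{2\beta+2\eta}\exp(2\delta t^\xi)}{a(2\beta-1)d^2}.$$
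Then $v/s\sim r_0$, and Proposition 1c gives $r\sim r_0$. For large $x$ let $\tau_x$ be the largest solution of $r_0(\tau)=x$, and put $D_0(x)=s(\tau_x)/(\ln r_0)'(\tau_x)$.

The function $D_0$ varies regularly with an index $-\gamma$. For smooth errors, $\gamma=(2\beta-1)/(2\beta+2\eta)$ and $D_0(x)=\gamma\rho(\tau_x)$. For supersmooth errors, $\gamma=0$ and $D_0(x)\sim s(\tau_x)/(2\delta\xi\tau_x^{\xi-1})$.

**Lemma 4** *Let $F_x$ be functions on $[\omega_0,\infty)$ with $F_x(\tau_{xy})\to F(y)$ as $x\to\infty$, for almost every $y>0$. Suppose that $|F_x(t)-1_{\{t>\tau_x\}}|\le C\min(y,1/y)^\alpha$ for $y=r_0(t)/x$ and some $\alpha>\gamma$. Then*
$$\int_{\omega_0}^\infty F_xs=\rho(\tau_x)+D_0(x)\Big\{\int_0^\infty\big(F(y)-1_{\{y>1\}}\big)y^{-\gamma-1}dy+o(1)\Big\}.$$

**Proof.** Subtract $\rho(\tau_x)=\int1_{\{t>\tau_x\}}s$. A bounded range of $t$ contributes $O(x^{-\alpha})=o(D_0(x))$. Elsewhere substitute $y=r_0(t)/x$, so that $s\,dt=D_0(xy)\,dy/y$. Potter's bound [2, Theorem 1.5.6] states that $D_0(xy)/D_0(x)\le Cy^{-\gamma}\max(y,1/y)^\varepsilon$ for any $\varepsilon>0$, once $x$ and $xy$ are large. So dominated convergence applies. ■

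By Proposition 1, the quantities $\pi J(x)$, $\pi Q(x)$ and $D(x)$ are of the form $\int_{\omega_0}^\infty F(r/x)s+O(1/x)$. The respective functions $F(y)$ are $y/(1+y)$, $\min(1,y)$ and $y/(1+y)^2$. Lemma 4, with the indicator added in the last case, gives $D\asymp D_0$. For supersmooth errors and fixed $\lambda>0$ it also gives
$$\pi J(\lambda x)=\rho(\tau_x)-D_0(x)(\ln\lambda+o(1)),\qquad Q(x)=J(x/e)+o(D_0(x)).\tag{4.1}$$
For smooth errors it gives $J(x)\sim\gamma\rho(\tau_x)/\sin\pi\gamma$. With Theorems 1 and 2 we obtain the following.

**Corollary 1** *Assume (B). For smooth errors,*
$$R_n\sim\frac{a\gamma}{\sin\pi\gamma}\big(a(2\beta-1)d^2n\big)^{-\gamma}.$$
*For supersmooth errors, $R_n=\rho(\tau_{(1+o(1))n})/\pi$. In particular, for standard normal errors,*
$$R_n=\frac a\pi\big\{\ln n-\beta\ln\ln n+\ln(a(2\beta-1))+o(1)\big\}^{1/2-\beta}.$$

We can also assess the estimators of [17]. Without a cut-off, $k$ steps of the undamped iteration produce the filter $1-(1-1/v)^k$. Let $\gamma_E$ be Euler's constant.

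**Corollary 2** *Assume (B) with supersmooth errors.*

*a. The cut-off estimator with the best nonrandom $\omega$ has $\lambda_n\to e$.*

*b. The undamped iteration stopped at $k=\lceil ns(\tau_n)/(2\ln2)\rceil$ has $\limsup\lambda_n\le e^{1-\gamma_E}\ln2<1.06$.*

**Proof.** a. The upper bound is (4.1). For $\omega\ge\tau_n/2$, put $\omega'=\omega+\omega^{-\xi}$. Take $f=(1-\mu)q_0+p+\Delta_{\omega'}$ from Lemma 2 with $A=\xi$, where $p$ is the majorant and $\mu$ its mass. Then, uniformly in $\omega$,
$$\pi E_f\|\hat f_\omega-f\|^2\ge\rho(\omega')+(V(\omega)-C)/n\ge\pi Q(n)-o(D_0(n)).$$
For smaller $\omega$, the density constructed for $\tau_n/2$ gives a squared bias above $Q(n)$.

b. Use (2.1) with $\Gamma(t)=\exp(-2k/\max_{[0,t]}v)$, and put $\theta=1/(2\ln2)$. The range $[0,\omega_0]$ contributes $O(1/n)$. The function $F_n=\Gamma+K^2v/(ns)$ has the limit $F(y)=e^{-2\theta/y}+y(1-e^{-\theta/y})^2$. The hypothesis of Lemma 4 holds with $\alpha=\frac12$, because $ky/v$ lies between constant multiples of $\max(y,1/y)^{\pm1/4}$. The integral in Lemma 4 equals
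$$-\gamma_E-\ln(2\theta)+2\theta\ln2=1-\gamma_E+\ln\ln2.$$
Now compare with (4.1). ■

## 5 Unknown smoothness when $\xi<1$

Define $\Omega$ by $V(\Omega)=n$, so that $\Omega\le n$. Fix $\nu>1$ with $\nu\xi<1$. Let $B_j=[j^\nu,(j+1)^\nu)$, $j\ge0$, be blocks with lengths $l_j\ge1$. On $B_j$ the functions $v$ and $r_0$ vary by a factor that tends to $1$ as $j\to\infty$.

Put $\sigma_j^2=n^{-1}\int_{B_j}v$, $\varepsilon_j=l_j^{-1/8}$ and $Z=\hat\Psi_n/\Psi_g$. On each block $B_j\subset[0,\Omega]$ define
$$\Psi_{\tilde f}=\hat c_jZ,\qquad\hat c_j=\Big(1-\frac{(1+3\varepsilon_j)\sigma_j^2}{\int_{B_j}|Z|^2}\Big)_+,$$
and let $\Psi_{\tilde f}=0$ elsewhere. This estimator does not involve $\beta$ or $a$.

**Theorem 3** *Assume (B) with $0\le\xi<1$. Then $\lambda_n(\tilde f;\beta,a)\to1$ for all $\beta>\frac12$ and $a>0$.*

**Proof.** By Theorem 2, only an upper bound is needed. We use Talagrand's inequality ([24]; see [18, Corollary 7.8]) in the following form. Let $U_i$ be iid centred vectors in a separable Hilbert space with $\|U_i\|\le M$. Put $X=\|\sum_{i\le n}U_i\|$ and $w=n\sup_{\|u\|\le1}E\langle U_1,u\rangle^2$. Then
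$$P(|X-EX|\ge x)\le C\exp\big\{-x^2/(C(w+M\,EX+Mx))\big\}.$$

Fix a block, drop its index, and work in $L_2(B)$ with the real inner product. Write $Z=\theta+\zeta$ with $\theta=\Psi_f$, and put $\Theta=\|\theta\|^2\le C$. For $X=\|\zeta\|/\sigma$ we may take $M=2n^{-1/2}\le2l^{-1/2}$. Young's inequality and the bound $\|\Psi_f\|_{L_2(\mathbb R)}\le C$ give
$$w\le\frac{\sup_Bv}{\int_Bv}\int_{-l}^l|\Psi_f\Psi_g|\le Cl^{-1/2}.$$

Since $EX^2=1-O(1/l)$, it follows that $EX=1-O(l^{-1/2})$ and $EX^4\le C$. Apply the inequality also to the projection of $\zeta$ on $\theta$. Then, outside an event of probability $C\exp(-l^{1/4}/C)$,
$$|X^2-1|\le3\varepsilon,\qquad|\langle\theta,\zeta\rangle|\le\varepsilon\sigma\sqrt\Theta.\tag{5.1}$$

Suppose that (5.1) holds. Direct expansion gives
$$\|\hat cZ-\theta\|^2=\Theta-\hat c\,\big\{\Theta+(1+3\varepsilon)\sigma^2-\|\zeta\|^2\big\}\le\Theta.$$
Moreover, $\|Z\|^2=(\Theta+\sigma^2)(1+O(\varepsilon))$. With $c^*=\Theta/(\Theta+\sigma^2)$, this gives $\|(\hat c-c^*)Z\|\le C\varepsilon\sigma$ for small $\varepsilon$. Also $\|c^*Z-\theta\|^2\le c^*\sigma^2+C\varepsilon\sigma^2$.

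On every event, $\|\hat cZ-\theta\|\le\|\zeta\|+2\sigma$. This handles the exceptional event and the blocks where $\varepsilon$ is not small. Altogether,
$$E\|\hat cZ-\theta\|^2\le\min\Big\{\Theta,\ \frac{\Theta\sigma^2}{\Theta+\sigma^2}+C\varepsilon\sigma^2\Big\}+C\sigma^2e^{-l^{1/4}/C}.\tag{5.2}$$

Fix $H>1$, and let $t^*$ be the first block endpoint beyond $\tau_{Hn}$. Lemma 4 gives $V(t^*)/n=O(D_0(n))$. In particular $t^*\le\Omega$ for large $n$. Put $K=n/(n+r(j^\nu))$ on $B_j\subset[0,t^*]$, and $K=0$ beyond $t^*$.

Below $t^*$, use the second term of the minimum in (5.2) and the inequality $\Theta\sigma^2/(\Theta+\sigma^2)\le(1-K)^2\Theta+K^2\sigma^2$. The remainders add up to $o(D_0(n))$, because $\varepsilon_j\to0$ and any fixed number of blocks contributes $O(1/n)$.

Above $t^*$, use the first term. The remainders are again $o(D_0(n))$, because $\sum\sigma_j^2\le1$, $l_j\ge\tau_n^{1-1/\nu}$ and $D_0(n)\ge\tau_n^{-C}$.

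As $K$ is nonincreasing, the argument for (2.1) now yields
$$\pi M_n(\tilde f)\le\int_{\omega_0}^\infty\Big\{(1-K)^2+\frac{K^2v}{ns}\Big\}s+o(D_0(n)).$$
Lemma 4 applies with $\alpha=1$. The limit is $F(y)=y/(1+y)$ for $y<H$ and $F(y)=1$ for $y>H$. Therefore $\pi M_n(\tilde f)\le\pi J(n)+D_0(n)(H^{-1}+o(1))$. Let $H\to\infty$ and use (2.2). ■

## 6 Unknown smoothness when $\xi\ge1$

For $\xi\ge1$, the frequencies that decide the sample size fill an interval of bounded length, and averaging over long blocks is no longer possible.

Fix $\beta^*>\frac12$, write $m=\ln\ln n$, and keep $\Omega$ as in Section 5. With $\ln_+=\max(\ln,0)$, define
$$\ell(t)=\ln_+\frac{v(t)t^{2\beta^*}}n+\sqrt m,\qquad\Psi_{\check f}=\frac{\hat\Psi_n}{\Psi_g}\Big(1-\frac{\sqrt\ell}{\sqrt n\,|\hat\Psi_n|}\Big)_+1_{[0,\Omega]}.$$

**Theorem 4** *Assume (B) with $\xi\ge1$. For all $\beta\in(\frac12,\beta^*]$ and $a>0$,*
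$$\limsup_{n\to\infty}\frac{\lambda_n(\check f;\beta,a)}{\ln\ln n}\le\frac{2e}\xi(\beta^*-\beta).$$

**Proof.** Fix $t\le\Omega$. Put $\theta=\sqrt n\,\Psi_f\Psi_g$, $\zeta=\sqrt n\,\hat\Psi_n-\theta$ and $\hat\theta=\sqrt n\,\Psi_{\check f}\Psi_g$, all evaluated at $t$. Then $\hat\theta$ is the projection of $0$ on the disc with centre $\theta+\zeta$ and radius $\sqrt\ell$. Hence $|\hat\theta-\theta|\le|\zeta|+\sqrt\ell$. If $|\zeta|^2\le\ell$, the disc contains $\theta$, and so $|\hat\theta-\theta|\le|\theta|$. Thus
$$E|\Psi_{\check f}-\Psi_f|^2\le\min\Big\{\frac vn(1+\sqrt\ell)^2,\ |\Psi_f|^2+\frac{4v}nE|\zeta|^21_{\{|\zeta|^2>\ell\}}\Big\}.\tag{6.1}$$

Let $\alpha>2(\beta^*-\beta)/\xi$, $x=n/(\alpha m)$ and $\omega=\omega(x)$. Then $\omega\le\Omega$, because $V(\omega)\le\pi xQ(x)=o(n)$. Both $2\delta\omega^\xi$ and $2\delta\Omega^\xi$ equal $\ln n+O(m)$.

For $t\le\omega$ we have $v(t)t^{2\beta}\le Cx$. Therefore $(1+\sqrt{\ell(t)})^2\le\alpha m$ for large $n$, and the first bound in (6.1) is at most $v/x$.

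For $\omega\le t\le\Omega$ we have $\ell\le Cm$ and $|\Psi_g(2t)|\le n^{-1/4}$. The component of $\zeta$ in any direction has variance at most $\frac12(1+|\Psi_g(2t)|)$. Bernstein's exponential inequality, applied in $\lceil m\rceil$ equally spaced directions, gives $P(|\zeta|^2>\ell)\le Cme^{-\ell}$. Hoeffding's inequality gives $P(|\zeta|^2>u)\le4e^{-u/4}$ for all $u$. Splitting at $|\zeta|^2=4\ell$, we obtain
$$E|\zeta|^21_{\{|\zeta|^2>\ell\}}\le Cm^2e^{-\ell}.$$

Now $ve^{-\ell}/n\le t^{-2\beta^*}e^{-\sqrt m}$ and $\Omega-\omega\le Cm\omega^{1-\xi}$. So the last term in (6.1) contributes at most
$$Cm^3e^{-\sqrt m}\omega^{1-\xi-2\beta^*}=o(D_0(x)).$$
Hence $M_n(\check f)\le Q(x)+o(D_0(x))$. By (4.1) and (2.2), $\lambda_n\le(e+o(1))\alpha m$. ■

For $\xi>1$ this constant cannot be improved at any single pair $(\beta,a)$.

**Theorem 5** *Assume (B) with $\xi\ge1$. Let $\hat T$ be any sequence of estimators with $\lambda_n(\hat T;\beta^*,a^*)\le(\ln n)^{C}$ for some $a^*$, some $C$ and all large $n$. Then for all $\beta\in(\frac12,\beta^*)$ and $a>0$,*
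$$\liminf_{n\to\infty}\frac{\lambda_n(\hat T;\beta,a)}{\ln\ln n}\ge c_g(\beta^*-\beta).$$
*For $\xi>1$ we have $c_g=2e/\xi$. For $\xi=1$, $c_g$ is a positive constant that depends only on $g$ and $\omega_0$.*

**Proof.** Stars refer to $\mathcal F^{\beta^*,a^*}$. Projecting on a ball that contains both classes, we may assume $\|\hat T\|\le C$. Fix $\alpha>0$ and $\varepsilon\in(0,1)$, and put
$$x=\frac n{\alpha m},\qquad\omega=\tau_x,\qquad w=\frac1{2\delta\xi\omega^{\xi-1}},\qquad D_1=s(\omega)w,\qquad\Lambda=\sqrt{\ln\omega}.$$
Then $D_1\sim D_0(x)$ and $e^\Lambda=\omega^{o(1)}$. By (B) and Taylor's formula, uniformly in $|u|\le3e^\Lambda$,
$$\frac{v(\omega+uw)}x=(1+o(1))s(\omega)e^u,\qquad\rho(\omega+uw)=\rho(\omega)-D_1(u+o(1)).\tag{6.2}$$

*Step 1: a perturbation that is hard to detect.* For a constant $H\ge4$, let $\varphi$ be the density with
$$\Psi_\varphi(t)=e^{-|t|/(Hw)}\big(1-|t|/(\Lambda w)\big)_+.$$
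It is a Cauchy density convolved with a narrower Fejér density. Hence $\varphi(y)\asymp w/(1+w^2y^2)$ and $|\varphi'|\le Hw\varphi$. Define $\Phi$ by
$$\Psi_\Phi(t)=x^{-1/2}\,\Psi_\varphi(t-\omega)/\Psi_g(t),\qquad t\ge0.$$
Then $(g*\Phi)(y)=2x^{-1/2}\varphi(y)\cos\omega y$.

The transform $\Psi_\Phi$ lives on an interval of length $2\Lambda w$. There $|\Psi_\Phi|\le\omega^{-\beta+o(1)}$ and $|\Psi_\Phi'|\le\omega^{\xi-\beta+o(1)}$. By Lemma 1, $\Phi$ has a majorant of mass at most $\omega^{1/2-\beta+o(1)}\to0$.

*Step 2: its energy.* Put $G(t)=\int_0^t|\Psi_\Phi|^2$. By (6.2), for $|U|\le\Lambda$,
$$G(\omega+Uw)=(1+o(1))D_1\int_{-\Lambda}^Ue^{u-2|u|/H}(1-|u|/\Lambda)^2du.$$
We claim that, for $H=H(\varepsilon)$ large enough and all large $n$,
$$G(t)+\rho(t)\ge\rho(\omega)+(1-\varepsilon)D_1\qquad\text{for }\omega_0\le t\le\omega+\Lambda w.\tag{6.3}$$
Write $t=\omega+Uw$ and consider three ranges.

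- For $U\le-1$, (6.3) follows from the convexity of $\rho$.
- For $-1\le U\le20$, the integral is uniformly close to $e^U\ge1+U$ when $H$ and $n$ are large.
- For $20\le U\le\Lambda$, it is at least $\frac14\int_0^{U/2}e^{u/2}du\ge2U+2$.

This proves (6.3). The same estimates give $G(\infty)=E_0D_1$ with $\frac13e^{\Lambda/4}\le E_0\le2e^\Lambda$.

Define $\omega_+$ by
$$G(\infty)+\rho(\omega_+)=\rho(\omega)+(1-\varepsilon)D_1.\tag{6.4}$$
By (6.2), $\omega_+=\omega+(E_0+O(1))w$. Hence $2\delta\omega_+^\xi=\ln n+E_0+O(m)$, and $ne^{-2\delta\omega_+^\xi}$ is negligible.

*Step 3: the densities.* Let $\Delta$ and $\Delta^*$ be the functions of Lemma 2 at $\omega_+$, with $A=\xi$, for the two classes. Their spectra lie above $\omega+\Lambda w$. Let $p$ be the sum of the majorants of $\Phi$, $\Delta$ and $\Delta^*$, with mass $\mu\to0$. Put $\bar q=\varphi$ if $\xi>1$ and $\bar q=q_0$ if $\xi=1$. Set
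$$f_0=(1-\mu)\bar q+p,\qquad f_1=f_0+\Phi.$$
For large $n$, $\Psi_{f_0}$ vanishes beyond $\omega_0$, because $\Lambda w\to0$ when $\xi>1$. Thus $f_0\pm\Delta^*\in\mathcal F^{\beta^*,a^*}$. By (6.3) and (6.4), also $f_1\pm\Delta\in\mathcal F^{\beta,a}$.

Both $g*f_0$ and $g*f_1$ are at least $\omega^{-C}(1+y^2)^{-1}$. By Lemma 2, the laws of the sample under $f_1\pm\Delta$ are therefore at negligible Hellinger distance from the law under $f_1$. The same holds for $f_0\pm\Delta^*$ and $f_0$. The loss is bounded, so averaging over the sign gives, up to negligible terms,
$$M_n(\hat T)\ge E_{f_1}\|\hat T-f_1\|^2+\frac{\rho(\omega_+)}\pi,\qquad M_n^*(\hat T)\ge E_{f_0}\|\hat T-f_0\|^2+\frac{\rho^*(\omega_+)}\pi.\tag{6.5}$$

By hypothesis and (4.1), $\pi M_n^*(\hat T)\le\rho^*(\tau')$ for some $\tau'$ with $2\delta\tau'^\xi=\ln n+O(m)$. The second inequality in (6.5) now yields
$$E_{f_0}\|\hat T-f_0\|^2\le C(E_0+m)\,\omega^{1-\xi-2\beta^*}=D_1\,\omega^{-2(\beta^*-\beta)+o(1)}.\tag{6.6}$$

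*Step 4: change of measure.* We have $\varphi\le(\Gamma+o(1))\,g*f_0$ for a constant $\Gamma$. If $\xi>1$, then $\Gamma=1$, because $g*\varphi\ge\varphi\,Ee^{-Hw|\epsilon_1|}$ and $w\to0$. If $\xi=1$, then $w$ is constant and $g*q_0\ge C^{-1}(1+y^2)^{-1}$, so $\Gamma$ depends only on $g$, $\omega_0$ and $H$.

The likelihood ratio of one observation is $1+\Xi$, where $\Xi=(g*\Phi)/(g*f_0)$. Since $\int\varphi(y)\cos^2(\omega y)\,dy=\frac12$,
$$E_{f_0}\Xi=0,\qquad|\Xi|\le Cx^{-1/2},\qquad E_{f_0}\Xi^2\le(2\Gamma+o(1))/x.$$
For fixed $\theta>0$, the likelihood ratio $\mathcal L$ of the sample therefore satisfies
$$E_{f_0}\mathcal L^{1+\theta}\le\exp\{\theta(1+\theta)(\Gamma+o(1))\alpha m\}.$$

Let $\mathcal E=\{\|\hat T-f_0\|^2>D_1\omega^{-\theta}\}$, and note that $e^m=\omega^{\xi+o(1)}$. Hölder's inequality, Markov's inequality and (6.6) give
$$P_{f_1}(\mathcal E)^{(1+\theta)/\theta}\le P_{f_0}(\mathcal E)\,\big(E_{f_0}\mathcal L^{1+\theta}\big)^{1/\theta}\le\omega^{-2(\beta^*-\beta)+\theta+(1+\theta)\Gamma\alpha\xi+o(1)}.$$

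Suppose that $\Gamma\alpha\xi<2(\beta^*-\beta)$. For small $\theta$, the probability $P_{f_1}(\mathcal E)$ is then at most a negative power of $\omega$. Since $\pi\|\Phi\|^2=G(\infty)=D_1\omega^{o(1)}$,
$$E_{f_1}\|\hat T-f_1\|^2\ge\big(1-P_{f_1}(\mathcal E)\big)\big(\|\Phi\|-\sqrt{D_1\omega^{-\theta}}\big)^2=\frac{G(\infty)}\pi-o(D_1).$$

Combining this with (6.5), (6.4) and (4.1), we arrive at
$$\pi M_n(\hat T)\ge\rho(\tau_x)+(1-\varepsilon-o(1))D_1=\pi J(e^{\varepsilon-1}x)-o(D_0(x)).$$
By (2.2), $\liminf\lambda_n/m\ge e^{1-\varepsilon}\alpha$. Let $\alpha$ increase to $2(\beta^*-\beta)/(\Gamma\xi)$. For $\xi>1$ let $\varepsilon\to0$, and for $\xi=1$ take $\varepsilon=\frac12$. ■

The hypothesis of Theorem 5 was used only to obtain (6.6). Since $f_0$ lies in every class, (6.6) holds for every $\beta^*$ if $\hat T$ merely attains the optimal rate on all classes, as the estimator of [17, Theorem 4] does. Under (B) with $\xi\ge1$, every such estimator therefore has $\lambda_n/\ln\ln n\to\infty$ on each class.
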